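\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\Un}{\bar{\mathcal A}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Forget-Only Unlearning Costs the Best Learner:\\
One Bit for Thresholds, $m$ Extra Models for Linear Classifiers}
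\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forget-only unlearner sees the trained model and the examples to be
deleted, and nothing else. Radi\'c, Singhal, and Sanyal showed that
several standard learners must memorize much more than their usual
output to support it. We ask what remains true when the learner can be
redesigned and only accuracy is prescribed. For linear classifiers with
$D$ weights of $b$ bits, every learner that supports $m\le D-2$
deletions at a fixed sample size must memorize $(m+1)Db$ bits, to first
order as $b$ grows and the failure probability vanishes. This holds for
R\'enyi unlearning with any finite parameter, and keeping $m$ spare
classifiers attains it. For linear sample size, an $\Omega(mDb)$ bound
already holds at precision $b=O(D\log D)$. Thresholds and medians behave
in the opposite way. The prediction together with one extra bit supports
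$(\eps,\delta)$-unlearning of $m$ examples, with an error independent of
the domain size. No differentially private learner achieves this, and
for medians the bit cannot be removed. More generally, every class of VC
dimension one admits pure unlearning with a model barely longer than one
hypothesis.
\end{abstract}

\section{Introduction}

Certified unlearning removes examples from a trained model so that the
result resembles a model that never saw them
\citep{cao2015,sekhari2021}. It is most useful when the training set
does not have to be kept. In the \emph{forget-only} setting, a learner
$\A$ maps a dataset $S$ to a model $M=\A(S)$. An unlearner $\Un$ later
receives $M$ and a request $U\subseteq S$ of at most $m$ examples, and
must imitate retraining on $S\setminus U$.

\citet{radic2026} showed that this can force the model to memorize. For
the threshold learner that returns the leftmost positive example, on $n$
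points from a domain of size $N$, they prove
$I(M;S)=\Omega(m\log(N/n))$. They also give impossibility results for the
empirical median and the hard-margin SVM. These bounds fix the retraining
rule and extract information from its outputs. A system designer,
however, is free to choose another rule, provided it predicts well.

\begin{question}\label{q:one}
Can the learning task itself force memorization, whichever learner is
used? If so, how much?
\end{question}

The difficulty is that accuracy does not determine the retraining target.
A classifier with small population error still has small population error
after a deletion, so one classifier is an accurate answer to every
request. A lower bound has to come from indistinguishability. We obtain
one for linear classification, with the optimal leading constant.

\begin{theorem}[Informal: linear classifiers]
Fix a sample size and a deletion budget $m\le D-2$. Suppose the data are
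labeled by a linear classifier with $D$ weights of $b$ bits, and let $b$
grow. Any R\'enyi unlearning scheme that returns accurate linear
classifiers, except with probability $\beta$, has
\[
 I(M;S)\ \ge\ (1-\beta-o(1))\,(m+1)Db
\]
for some distribution of $S$. Ordinary learning needs at most $Db$ bits,
and $(1+o(1))(m+1)Db$ bits suffice for unlearning.
\end{theorem}

Thus the simplest strategy, training $m+1$ classifiers on disjoint data
and discarding those that a request touches, cannot be compressed. The
exact constant requires very large precision. With $O(D)$ samples, we
also prove a bound of the same order for $b=O(D\log D)$
(Theorem~\ref{thm:moderate}).

For thresholds, \citet{radic2026} observe that the required information
does not fit in a single threshold. They suggest that a different output
space, and possibly a different learner, may be needed. Differential
privacy avoids extra storage, but its sample complexity for thresholds
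must grow with the domain \citep{bun2015,alon2019}.

\begin{question}\label{q:two}
How much larger must the model space be to allow forget-only unlearning
where differential privacy is impossible?
\end{question}

\begin{theorem}[Informal: thresholds and medians]
On the domain $[N]$, a model consisting of the prediction and one more
bit supports $(\eps,\delta)$-unlearning of $m$ examples, with rank error
$\widetilde O(m^2/\eps)$ independent of $N$. Without the extra bit, no
learner can estimate the median with a sample size independent of $N$ and
support even one deletion.
\end{theorem}

Under pure unlearning, which implies R\'enyi unlearning of every order,
we show that $(1+o(1))\log|\cH|$ bits suffice for every class $\cH$ of VC
dimension one (Theorem~\ref{thm:vcone}). The three impossibility examples
of \citet{radic2026} therefore have different causes. For thresholds and
medians, nearly all of the cost comes from the choice of learner. For
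linear classification, the task itself imposes a cost.

Besides their paper, the closest work is \citet{cherapanamjeri2025}, who
prove memory lower bounds for halfspaces under boundedly many deletions.
They study realizability testing and exact empirical risk minimization,
where a few deletions change the set of correct answers. Here the set of
accurate answers never changes. To our knowledge, ours is the first bound
that determines the leading-order memorization of the best learner for
linear classification.

\section{Preliminaries}

\noindent\textbf{Datasets and deletion requests.} A dataset is an ordered
tuple of at most $n$ examples. A request $U$ gives the positions and
values of at most $m$ of them, where $1\le m\le n$. The dataset
$S\setminus U$ keeps the remaining examples in order and renumbers them.
A dataset admits at most $(n+1)^m$ requests, including the empty one.
Logarithms written $\log$ are binary.

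\medskip\noindent\textbf{Learning and forget-only unlearning.} A
\emph{scheme} consists of a model space $\cW$ and randomized maps
$S\mapsto\A(S)\in\cW$ and $(M,U)\mapsto\Un(M,U)\in\cW$. Every model
determines a predictor. Anything else that is stored counts as part of
the model. Following \citet{brown2021} and \citet{radic2026}, we measure
memorization by $I(M;S)$, which is at most $\log|\cW|$.

\begin{definition}[Unlearning]
For a dataset $S$ and a request $U$, let $P$ and $P'$ be the laws of
$\Un(\A(S),U)$ and $\Un(\A(S\setminus U),\emptyset)$. A scheme satisfies
\emph{$(\eps,\delta)$-unlearning} if $P(E)\le e^\eps P'(E)+\delta$ and
$P'(E)\le e^\eps P(E)+\delta$ for all $S$, $U$, and events $E$. It
satisfies \emph{weak $(\eps,\gamma,\delta)$-unlearning}, for
$\gamma\in(0,1]$, if
\begin{equation}\label{eq:weak}
 P(E)\le e^\eps P'(E)^\gamma+\delta
\end{equation}
whenever $|S|=n$ and $E$ depends only on the predictor.
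\end{definition}

Our lower bounds assume only \eqref{eq:weak}. This follows from
$(\eps,\delta)$-unlearning with $\gamma=1$. By H\"older's inequality, it
also follows from the $(\alpha,\eps)$-R\'enyi unlearning of
\citet{radic2026}, with $\gamma=1-1/\alpha$ and $\delta=0$. Our
constructions unlearn the entire model and are \emph{lazy}, meaning that
$\Un(M,\emptyset)=M$. They therefore meet the empty-request utility
condition of that paper with no error.

\medskip\noindent\textbf{Accuracy.} As in the deletion capacity of
\citet{sekhari2021}, we evaluate a scheme on the worst request for the
trained model.

\begin{definition}[Accuracy]\label{def:acc}
A scheme is \emph{$(\theta,\beta)$-accurate} for a class $\cH$ if, for
every distribution $\cD$ labeled by a member of $\cH$,
\[
 \E_{S\sim\cD^n,\;M=\A(S)}\ \max_{U}\
 \Pr\big[\err_\cD(\Un(M,U))>\theta\ \big|\ S,M\big]\le\beta .
\]
\end{definition}

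Ordinary accuracy with high confidence implies this condition. Suppose
$\Un(\A(S),\emptyset)$ has error above $\theta$ with probability at most
$\beta_0$ at each sample size from $n-m$ to $n$. Then \eqref{eq:weak},
Jensen's inequality, and a union bound over positions give
$\beta\le(n+1)^m(e^\eps\beta_0^\gamma+\delta)$.

\section{Memorization for Linear Classifiers}\label{sec:linear}

For $w\in\R^D$, let $h_w(x)=\one\{\ip wx\ge0\}$ on inputs $x\in\Z^D$.
Define
\[
 \cH_{D,b}=\{h_w:\ w\in\Z^D,\ \|w\|_\infty<2^{b-1}\}.
\]
This class has VC dimension at most $D$ and $\log|\cH_{D,b}|\le Db$.
Empirical risk minimization learns it with $Db$ bits and a sample size
independent of $b$. We call a scheme \emph{linear} if its predictors have
the form $h_w$. Their weights may be arbitrary real numbers, and the model
space is unrestricted.

\begin{theorem}\label{thm:main}
Let $1\le m\le D-2$, $\theta<1/(2m+2)$, and $\sigma>0$. There is a
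constant $C=C(D,n,m,\eps,\gamma,\sigma)$ such that the following holds
for every $b$. There is a distribution of realizable datasets $S$ of size
$n$ on which every linear scheme that is $(\theta,\beta)$-accurate for
$\cH_{D,b}$ and satisfies weak $(\eps,\gamma,\delta)$-unlearning has
\[
 I(M;S)\ \ge\ \big(1-\beta-(n+1)^m\delta-\sigma\big)\,(m+1)Db-C .
\]
\end{theorem}

\begin{proof}[Proof sketch]
We place a threshold problem on each of the ratios
$w_1/w_0,\dots,w_m/w_0$. Its examples come from a fingerprinting code, so
any accurate value of the ratio points to one example. After that example
is deleted, the output must no longer point to it.

The $m$ problems live on widely separated exponential scales. Suppose all
answers of the unlearner lay in a subspace of dimension $m$. They would
then satisfy a common relation $\sum_{c=0}^m\kappa_cw_c=0$. The two
largest terms of this sum are comparable, which pins one of the $m$
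ratios to a location determined by $\kappa$. Hence there are $m$ examples
such that every answer points to one of them. The request that deletes
these examples gives a contradiction. So the model can produce $m+1$
linearly independent accurate classifiers.

Finally, two further examples force every accurate $w$ into a random
hyperplane $\nu^\perp$, about which the requests reveal nothing. A lattice
point count shows that each additional independent vector in $\nu^\perp$
carries about $Db$ bits of information about $\nu$. The full proof is in
Appendix~\ref{app:linear}.
\end{proof}

The matching upper bound is a form of sharding \citep{bourtoule2021}. We
randomize the number of shards so that the whole model is unlearned.

\begin{proposition}\label{prop:shard}
Let $\cH$ be a finite class of VC dimension $v$, and let
$\eps,\theta,\beta\in(0,1)$. For every
$n\ge\mathrm{poly}(v,m,1/\eps,1/\theta,1/\beta)$, there is a lazy
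$(\theta,\beta)$-accurate scheme with predictors in $\cH$ that satisfies
$(\eps,0)$-unlearning and has $\log|\cW|\le(m+1)(\log|\cH|+n+1)$.
\end{proposition}

Under R\'enyi unlearning, at any sufficiently large fixed sample size, the
optimal memorization is therefore between $(1-\beta-o(1))(m+1)Db$ and
$(1+o(1))(m+1)Db$ as $b\to\infty$.

\begin{remark}
Some relation between sample size and precision is unavoidable. With
$n$ of order $mDb/(\eps\theta)$, the exponential mechanism is private for
groups of size $m$ and stores one classifier \citep{kasiviswanathan2011}.
Our constant $C$ is far larger than this comparison requires: it is a
tower of height $O(n^2/\sigma)$. Like the impossibility of privately
learning thresholds, Theorem~\ref{thm:main} concerns schemes whose sample
size does not grow with the precision.
\end{remark}

At moderate precision we obtain the same order of memorization, as long
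as the sample size is within a constant factor of the dimension.

\begin{theorem}\label{thm:moderate}
There are absolute constants $c_0,C_0>0$ and a constant
$C_1=C_1(\eps,\gamma)$ such that the following holds. If
$b\ge C_0D\log D$ and $mD/n\ge C_1$, there is a distribution of
realizable datasets $S$ of size $n$ on which every linear scheme that is
$(\frac1{16},\frac1{20})$-accurate for $\cH_{D,b}$ and satisfies weak
$(\eps,\gamma,\frac1{20})$-unlearning has
\[
 I(M;S)\ \ge\ c_0\,\frac{mD}{n}\cdot Db .
\]
\end{theorem}

\section{Forget-Only Unlearning with Almost No Memorization}\label{sec:small}

Spare thresholds, unlike spare linear classifiers, can be stored on top
of each other. A training point near the decision boundary is a good
threshold, and so is the average of several such points. When one of them
is deleted, the request supplies the number to subtract from their sum.

\subsection{Classes of VC Dimension One}

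\begin{theorem}\label{thm:vcone}
Let $\cH$ be a finite class of VC dimension one, let
$\eps,\theta,\beta\in(0,1)$, and put $K=m+1+\lceil\log(4/\beta)\rceil$.
For every $n\ge C\,mK\log(K/\beta)/(\eps\theta)$, where $C$ is absolute,
there is a lazy $(\theta,\beta)$-accurate scheme that satisfies
$(\eps,0)$-unlearning and has
\[
 \log|\cW|\le\log|\cH|+O\big(K\log(n\log|\cH|)\big).
\]
Its predictors come from a class of fewer than $2|\cH|$ functions. For
thresholds on $[N]$, they are thresholds and
$\log|\cW|\le\log N+O(K\log n)$.
\end{theorem}

\begin{proof}[Proof sketch]
Sample at most $K$ examples, with weights that decay slowly with their
rank distance from the boundary. Store their positions and their sum. A
fixed request removes little total weight and shifts each rank by at most
$m$, so what survives is distributed almost like a fresh sample. For a
general class, the examples lie on a path in a tree. We add their preorder
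numbers, and use a heavy-path decomposition to round the average back to
the path. See Appendix~\ref{app:small}.
\end{proof}

For thresholds, the deletion budget now multiplies $\log n$. In the lower
bound of \citet{radic2026} for the canonical learner, it multiplies
$\log(N/n)$.

\subsection{One Extra Bit}

Call $h$ a \emph{$\Delta$-median} of $S$ if at most
$\lceil|S|/2\rceil+\Delta$ entries of $S$ lie strictly on each side of
$h$. Identify $h\in[N+1]$ with the threshold $x\mapsto\one\{x\ge h\}$.

\begin{theorem}\label{thm:onebit}
Let $\eps,\delta\in(0,1)$. There is
\[
 \Delta=O\Big(\frac m\eps\Big(m+\log\frac1\delta\Big)
 \log\frac{2n}{\eps\delta}\Big)
\]
such that, if $n\ge3\Delta$, the following lazy schemes with
$(\eps,\delta)$-unlearning exist for every $N$. In both, the prediction is
the first component of the model.
\begin{enumerate}
\item \emph{Medians,} with $\cW=[N]\times\{0,1\}$. For every $S$, with
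probability at least $1-\delta$ over training, the prediction after every
request is a $\Delta$-median of $S$.
\item \emph{Thresholds,} with $\cW=[N+1]\times\{0,1\}$. For every
realizable $S$, with probability at least $1-\delta$ over training, the
prediction after every request makes at most $2\Delta+1$ mistakes on $S$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
If the data near the target rank are spread out, the low-order digits of
the average do not affect accuracy. We overwrite them with the positions
of the sampled examples. If the data are crowded, a private mechanism
finds the crowded location at a cost independent of $N$, and unlearning
has nothing to do. The choice between these cases is itself private, and
the extra bit records it.
\end{proof}

\begin{proposition}[The bit is necessary]\label{prop:zerobit}
Let $n\ge3$ and $\delta\le1/(4n)$. Consider a scheme with $\cW=[N]$ that
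satisfies weak $(\eps,\gamma,\delta)$-unlearning for $m=1$. Suppose that,
for every $S\in[N]^n$ and every request $U$, each of $\A(S)$ and
$\Un(\A(S),U)$ lies between the second smallest and second largest
entries of $S$ with probability at least $3/4$. Then $N$ is bounded by a
function of $n$, $\eps$, and $\gamma$.
\end{proposition}

\section{Related Work and Discussion}

The storage needed for unlearning was studied by \citet{sekhari2021} for
convex losses, and by \citet{ghazi2023} and \citet{cherapanamjeri2025}
for hypothesis classes. \citet{ghazi2023} give space-efficient exact
schemes for thresholds, among other classes, without aiming at the size
of a single hypothesis. \citet{huang2023} relate unlearning without side
information to differential privacy for convex losses.
Proposition~\ref{prop:zerobit} is in that spirit, and
Theorem~\ref{thm:onebit} shows that such a relation can fail once one bit
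is added. \citet{regehr2026} study the statistical cost of unlearning,
whereas our subject is what must be stored.

Several tools are borrowed. The fingerprinting code is that of
\citet{bun2015}. Comparing the two largest terms of a vanishing sum is the
basic observation of tropical geometry. Subtracting deleted examples from
a sum goes back to \citet{cao2015}, and \citet{ullah2021} use the
stability of subsampling for unlearning. The tree structure of classes of
VC dimension one is described by \citet{bendavid2015}, and heavy paths are
due to \citet{sleator1983}. The private step of Theorem~\ref{thm:onebit}
is a variant of the choosing mechanism of \citet{beimel2013}.

Our results leave several cases open. For $m>D-2$, we do not know whether
the memorization of linear classifiers keeps growing past $(D-1)Db$. We
do not know the smallest precision at which the constant $m+1$ appears,
and our lower bounds do not cover nonlinear predictors. The constructions
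use the positions of the deleted examples, and the one-bit scheme uses
$\delta>0$. Finally, we prove that the bit is necessary for medians, but
not for realizable thresholds.

\appendix

\section{Supporting Lemmas}

The first lemma is the construction of \citet{bun2015}. We prove the
form that we need.

\begin{lemma}[Interior-point code]\label{lem:code}
For all integers $t\ge1$ and $B\ge2$, there are an integer $N$ and jointly
distributed codewords $x_1,\dots,x_t\in[N]$ and a map
$\Tr:\Z\to[t]\cup\{\bot\}$ such that:
\begin{enumerate}
\item[(a)] $\Tr(a)\in[t]$ for every integer $a\in[\min_ix_i,\max_ix_i]$;
\item[(b)] $\Pr[\Tr(a)=i\mid(x_j)_{j\ne i}]\le1/B$ for all $a$ and $i$;
\item[(c)] the codewords are distinct with probability at least $1-t^2/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=1$, let $x_1$ be uniform on $[B]$, and let $\Tr(a)=1$ exactly when
$a=x_1$. Given a code for $t$ users on $[N]$, identify $[B^{N+1}]$ with
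the strings $[B]^{N+1}$ in lexicographic order. Draw $y_{t+1}$ uniformly.
For $i\le t$, let $y_i$ copy the first $x_i$ digits of $y_{t+1}$ and have
fresh uniform digits afterwards. For a string $y$, let $a$ be the length
of its longest common prefix with $y_{t+1}$. The new map sends $y$ to
$t+1$ if $a>\max_ix_i$, and to $\Tr(a)$ otherwise. It sends integers
outside the domain to $\bot$.

All new codewords share their first $\min_ix_i$ digits, and so does every
string between them. This gives (a). Given the old code and
$y_1,\dots,y_t$, digit $1+\max_ix_i$ of $y_{t+1}$ is uniform, which gives
(b) for $t+1$. For $i\le t$, the strings $(y_j)_{j\ne i}$ determine $a$,
and are independent of $\Tr$ given $(x_j)_{j\ne i}$. So (b) follows by
induction. By (a), (b), and a union bound, $\Tr(x_i)=i$ for all $i$ with
probability at least $1-t^2/B$. This gives (c).
\end{proof}

\begin{lemma}[A costly hyperplane]\label{lem:lock}
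For $D\ge3$ there is $C_D=D^{O(D)}$ such that, for every integer $Q\ge3$,
there is a random $\nu\in\Z^D$ with the following properties.
\begin{enumerate}
\item[(a)] For every value of $\nu$ and every $u\in\R^{D-1}$, there is
$w\in\Z^D\cap\nu^\perp$ with $\|w\|\le3\|u\|+C_DQ$ whose first $D-1$
coordinates are within Euclidean distance $C_DQ$ of $u$.
\item[(b)] Let $V$ be independent of $\nu$, let $S$ be a function of
$(\nu,V)$, and let $M=\A(S)$. Let $O$ be a list of at most $\ell$ vectors
in $\R^D$, generated from $(M,V)$ and fresh randomness. If, with
probability at least $p$, the list contains $k\ge1$ linearly independent
vectors of $\nu^\perp$, then
\[
 I(M;S)\ge pk\big(D\log Q-\log(C_D\ell)\big)-1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lesssim$ for an inequality up to a factor $D^{O(D)}$, and put
$R=Q^{D-1}$. Let $\Lambda$ be a lattice of rank $j\le D$ with successive
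minima $\lambda_1\le\dots\le\lambda_j$. We use three standard facts
\citep{cassels1959,schmidt1968}.
\begin{enumerate}
\item[(F1)] Minkowski's second theorem gives
$\lambda_1\cdots\lambda_j\lesssim\det\Lambda$.
\item[(F2)] The covering radius of $\Lambda$ in its span is at most
$D\lambda_j$. If $\lambda_j\le R$, comparing volumes shows that $\Lambda$
has $\lesssim R^j/\det\Lambda$ points of norm at most $R$.
\item[(F3)] For a rational subspace $F$, the lattices $F\cap\Z^D$ and
$F^\perp\cap\Z^D$ have equal determinants.
\end{enumerate}

Consider the integer vectors of norm at most $R$ whose last coordinate is
at least $R/2$. There are $\gtrsim R^D$ of them. For a parameter $c\le1$,
discard those orthogonal to a nonzero integer vector $w$ with
$\|w\|\le cQ$. We may take $w$ primitive. Then $w^\perp\cap\Z^D$ has
determinant $\|w\|$ by (F3). It contains the vectors $w_ie_j-w_je_i$,
which span $w^\perp$ and have norm at most $R$. By (F2), the number of
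discarded vectors is
\[
 \lesssim R^{D-1}\sum_{0<\|w\|\le cQ}\|w\|^{-1}
 \lesssim R^{D-1}(cQ)^{D-1}=c^{D-1}R^D .
\]
For a suitable $c=D^{-O(1)}$, at least half of the vectors remain. Let
$\nu$ be uniform on the remaining set $\mathcal N$.

For (a), the lattice $\nu^\perp\cap\Z^D$ has determinant at most
$Q^{D-1}$ and $\lambda_1>cQ$. By (F1), $\lambda_{D-1}\lesssim Q$, so its
covering radius is $\lesssim Q$. Extend $u$ to a point of $\nu^\perp$ by
choosing a last coordinate, which has absolute value at most $2\|u\|$.
Let $w$ be a nearest lattice point.

For (b), fix a real subspace $L$ of dimension $k$. Suppose
$\mathcal N\cap L^\perp$ is nonempty, and let $F$ be its span, of dimension
$j\le D-k$. The lattice $F^\perp\cap\Z^D$ has rank $D-j$. It is orthogonal
to a member of $\mathcal N$, so its nonzero vectors are longer than $cQ$.
By (F1) and (F3), $\det(F\cap\Z^D)\gtrsim Q^{D-j}$. Since $F$ is spanned
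by integer vectors of norm at most $R$, (F2) gives
\[
 \Pr[L\subseteq\nu^\perp]\lesssim\frac{R^j}{Q^{D-j}R^D}
 =Q^{-D(D-j)}\le Q^{-Dk}.
\]
Under the product of the marginal laws of $\nu$ and $O$, the event in (b)
therefore has probability at most $q=C_D\ell^kQ^{-Dk}$. Data processing
for relative entropy gives $I(\nu;O)\ge p\log(1/q)-1$. Finally,
\[
 I(\nu;O)\le I(\nu;M,V)=I(\nu;M\mid V)\le I(\nu,V;M)\le I(S;M).\qedhere
\]
\end{proof}

All our constructions use the following distribution. Given a finite set
of items with weights $q_i>0$ and an integer $K$, let $\pi_q$ be the law
on sequences $T=(i_1,\dots,i_k)$, $0\le k\le K$, with probability
proportional to $q_{i_1}\cdots q_{i_k}/k!$. Given $|T|$, the entries are
independent with probabilities proportional to $q$. Moreover,
\begin{equation}\label{eq:length}
 \frac{\Pr[|T|=k-1]}{\Pr[|T|=k]}=\frac{k}{\sum_iq_i}
 \qquad(1\le k\le K).
\end{equation}
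Two laws are \emph{$a$-close} if their pointwise ratio lies in
$[e^{-a},e^a]$.

\begin{lemma}[Thinning]\label{lem:thin}
Remove items of total weight at most $a$, and give each remaining item a
weight $q_i'\in[e^{-a/K}q_i,e^{a/K}q_i]$. If $T\sim\pi_q$, then the
subsequence of its remaining entries has a law that is $3a$-close to
$\pi_{q'}$.
\end{lemma}

\begin{proof}
Let $u\le a$ be the removed weight. The sequences that reduce to
$(i_1,\dots,i_k)$ have total unnormalized mass
\[
 q_{i_1}\cdots q_{i_k}\sum_{j=0}^{K-k}\binom{k+j}{j}\frac{u^j}{(k+j)!}
 =\frac{q_{i_1}\cdots q_{i_k}}{k!}\sum_{j=0}^{K-k}\frac{u^j}{j!}.
\]
The ratio of this mass to $q'_{i_1}\cdots q'_{i_k}/k!$ lies in
$[e^{-a},e^{2a}]$. So does the ratio of the two normalizing constants.
\end{proof}

\begin{lemma}[Rank sampler]\label{lem:rank}
Let $a\in(0,1]$ and $\zeta\in(0,1/4]$, and put
\[
 K=m+1+\lceil\log(1/\zeta)\rceil,\qquad
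 L=\lceil6mK/a\rceil,\qquad R=\lceil L\ln(K/\zeta)\rceil .
\]
For $p$ ordered items and a target rank $r\in\{0,\dots,p\}$, give the item
of rank $j$ weight $q_j=(a/m)e^{-|j-r|/L}$, and draw $T\sim\pi_q$.
\begin{enumerate}
\item[(a)] Remove at most $m$ items and lower $r$ by an amount in
$[0,m]$. The surviving subsequence of $T$ is $3a$-close in law to a fresh
sample for the new items and target.
\item[(b)] If $p\ge L$, then with probability at least $1-2\zeta$ we have
$|T|>m$ and every entry of $T$ has rank within $R$ of $r$.
\end{enumerate}
Both statements also hold, with $4a$ in place of $3a$, if $T$ is
conditioned to have distinct entries and $R$ is replaced by $2R$. We call
this conditioned version the \emph{rank sampler}, and write $\rho=2R$.
\end{lemma}

\begin{proof}
The removed weight is at most $a$. For a surviving item, $|j-r|$ changes
by at most $m$, and $m/L\le a/K$. So (a) follows from
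Lemma~\ref{lem:thin}. For (b), at least $L$ items have weight at least
$a/(em)$, so the total weight is at least $6K/e>2K$. By
\eqref{eq:length}, $\Pr[|T|\le m]\le2^{1-(K-m)}\le\zeta$. Shifting ranks
by $R$ towards $r$ shows that ranks farther than $R$ from $r$ carry at
most an $e^{-R/L}\le\zeta/K$ fraction of the weight.

After conditioning, $T$ is a uniformly ordered set of size at most $K$,
and the set has probability proportional to $\prod_{i\in T}q_i$. The sets
that reduce to a given $T'$ have total mass between $\prod_{i\in T'}q_i$
and $e^a\prod_{i\in T'}q_i$. The proof of Lemma~\ref{lem:thin} therefore
still applies, and gives (a).

For (b), let $e_k$ be the total mass of the sets of size $k$, and let
$\Lambda=\sum_jq_j$. The $L$ ranks nearest to $r$ give
\[
 \Lambda\ge\frac am\sum_{j=1}^Le^{-j/L}\ge\frac{aL}{2m}\ge3K,
\]
where we used $L\ge24$. Every weight is at most one, so
$ke_k\ge(\Lambda-K)e_{k-1}\ge2Ke_{k-1}$ for $k\le K$. Hence again
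$\Pr[|T|\le m]\le\zeta$. Given the length and the other entries, an entry
equals $j$ with probability at most $q_j/(\Lambda-K)\le2q_j/\Lambda$. Some
entry is thus farther than $2R$ from $r$ with probability at most
$2Ke^{-2R/L}\le\zeta$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:linear}}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\sigma<1$, and put $\sigma'=\sigma/5$. Choose an even
$t\ge n^2/\sigma'$. Then choose $B$ so large that
\[
 mt^2/B\le\sigma',\qquad (n+1)^me^\eps\xi^\gamma\le\sigma',
 \qquad\text{where }\xi=3mt2^n/B .
\]
Choose an integer $J$ with $(n+1)^m(1-\sigma')^J\le\sigma'$. Let $N$ be
given by Lemma~\ref{lem:code}, and define $\Gamma_0=1$ and
$\Gamma_c=3m^2\Gamma_{c-1}^N$ for $c\in[m]$. None of these numbers depends
on $b$.

\medskip\noindent\emph{The distribution.}
Index coordinates by $0,\dots,D-1$. Draw $m$ independent codes
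$(x^c_1,\dots,x^c_t,\Tr_c)$. Independently draw $\nu$ from
Lemma~\ref{lem:lock}, with $Q$ to be fixed below. Let $\mu_c$ be the
$(t/2)$-th smallest codeword of code $c$. A \emph{user} is a pair
$(c,i)\in[m]\times[t]$, and its labeled example is
\[
 \big(e_c-\Gamma_c^{x^c_i}e_0,\ \one\{x^c_i\le\mu_c\}\big).
\]
The distribution $\cD$ gives mass $1/((m+1)t)$ to each user and mass
$1/(2m+2)$ to each of $(\nu,1)$ and $(-\nu,1)$. Let $S\sim\cD^n$. Its
\emph{pattern} records which user, or which sign of $\nu$, was drawn at
each position. The pattern, the codes, and $\nu$ are independent. Let $V$
consist of the pattern and the codes. We consider only requests made of
users' examples, so $V$ determines all of them.

To check realizability, define $u\in\R^{D-1}$ by $u_0=1$ and
$u_c=2\Gamma_c^{\mu_c}$ for $c\in[m]$, with the other coordinates zero.
This is possible because $m\le D-2$. Its inner product with each user's
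input has the correct sign and absolute value at least one. These inputs
have norm at most $2\Gamma_m^N$. Apply Lemma~\ref{lem:lock}(a) to
$4\Gamma_m^NC_DQ\,u$. We obtain an integer vector that labels all of $\cD$
correctly and has norm at most $C'Q$, with $C'$ independent of $Q$ and of
the random choices. Set $Q=\lfloor2^{b-2}/C'\rfloor$. Then $\cD$ is
realizable by $\cH_{D,b}$. Values of $b$ with $Q<3$ are absorbed into the
constant $C$.

\medskip\noindent\emph{Every request has a good answer.}
When $w_0,w_c>0$, define
$a_c(w)=\lfloor\log_{\Gamma_c}(w_c/w_0)\rfloor$. Say that $w$
\emph{implicates} the user $(c,i)$ if $a_c(w)$ is defined and
$\Tr_c(a)=i$ for some $a$ with $|a-a_c(w)|\le1$. Say that $w$ is
\emph{good for $U$} if $\err_\cD(h_w)\le\theta$ and $w$ implicates no user
absent from $S\setminus U$.

Fix the pattern, the positions of a request $U$, and a user $(c,i)$ absent
from $S\setminus U$. The inputs in $S\setminus U$ are determined by $\nu$,
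the other codes, and $(x^c_j)_{j\ne i}$. The labels take at most $2^n$
values. For each fixed choice of labels, Lemma~\ref{lem:code}(b) shows
that the retrained predictor implicates $(c,i)$ with probability at most
$3/B$. Sum over labels and users. The predictor of
$\Un(\A(S\setminus U),\emptyset)$ implicates an absent user with
probability at most $\xi$. Apply \eqref{eq:weak} conditionally on
$(\nu,V)$ and then use Jensen's inequality. For $\Un(M,U)$, the same event
has probability at most $e^\eps\xi^\gamma+\delta$.

Let $Y=\max_U\Pr[\Un(M,U)\text{ is not good for }U\mid\nu,V,M]$. Accuracy
and a union bound give
\[
 \E Y\le\beta+(n+1)^m\delta+\sigma' ,
\]
and $\Pr[Y>1-\sigma']\le\E Y+\sigma'$. Run the unlearner independently $J$
times on every request, and let $O$ list the resulting weight vectors.
When $Y\le1-\sigma'$, every request receives a good answer except with
probability $\sigma'$. Except with probability $2\sigma'$, each code has
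distinct codewords and no user appears twice in $S$. All three properties
therefore hold with probability at least
\[
 p=1-\beta-(n+1)^m\delta-\sigma .
\]
Assume from now on that they hold.

\medskip\noindent\emph{The good answers span at least $m+1$ dimensions.}
Let $w$ be a good answer. Since $\theta<1/(2m+2)$, it classifies both
$\nu$ and $-\nu$ correctly, so $w\in\nu^\perp$. For each $c$, it also
classifies some positive and some negative example of code $c$ correctly.
Thus $\Gamma_c^aw_0\le w_c<\Gamma_c^{a'}w_0$ for two codewords $a<a'$.
This forces $w_0>0$, and we rescale so that $w_0=1$. Then
\begin{equation}\label{eq:range}
 1\le w_c\le\Gamma_c^N\quad(0\le c\le m),\qquad
 \Tr_c(a_c(w))\in[t]\quad(1\le c\le m).
\end{equation}

Suppose the good answers span at most $m$ dimensions. Then some nonzero
$\kappa\in\R^{m+1}$ satisfies $\sum_{c=0}^m\kappa_cw_c=0$ for all of them.
Fix a good answer $w$ and let $z=\max_c|\kappa_c|w_c>0$. At least two terms
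of the sum have absolute value at least $z/m$. Let $c=c(w)\ge1$ be the
largest index of such a term, and put
$\lambda_c=\max_{j<c}|\kappa_j|>0$. By \eqref{eq:range},
$\lambda_c\le z\le m\lambda_c\Gamma_{c-1}^N$. Since
$z/m\le|\kappa_c|w_c\le z$, we obtain
\[
 \frac{\lambda_c}{m|\kappa_c|}\ \le\ w_c\ \le\
 \frac{m\lambda_c\Gamma_{c-1}^N}{|\kappa_c|}.
\]
This interval depends only on $\kappa$ and $c$, and the ratio of its
endpoints is less than $\Gamma_c$. Hence any two good answers with
$c(w)=c(w')=c$ satisfy $|a_c(w)-a_c(w')|\le1$.

For each value $c$ that occurs, choose one good answer $w'$ with
$c(w')=c$, and let $i_c=\Tr_c(a_c(w'))$. Every good answer implicates one
of the users $(c,i_c)$. There are at most $m$ such users, and each appears
at most once in $S$. Let $U^\star$ delete all their appearances. A good
answer for $U^\star$ then implicates a user absent from
$S\setminus U^\star$, which is a contradiction.

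\medskip\noindent\emph{Conclusion.}
With probability at least $p$, the list $O$ contains $m+1$ independent
vectors of $\nu^\perp$. Apply Lemma~\ref{lem:lock}(b) with $k=m+1$ and
$\ell=(n+1)^mJ$. Since $\ell$ and $b-\log Q$ are bounded independently of
$b$, we get $I(M;S)\ge p(m+1)Db-C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shard}]
Let $K=m+1$. Choose $n_0=O((v\log(2/\theta)+\log(K/\beta))/\theta)$ so
that a fixed empirical risk minimizer on $n_0$ realizable examples has
error at most $\theta$, except with probability $\beta/(4K)$. Take
$n\ge24K^2n_0^2/(\eps\beta)$.

The items are the sets of $n_0$ positions, which we call blocks. Each has
weight $(8K/\beta)/\binom n{n_0}$, whatever the size of the dataset. The
learner draws $T\sim\pi_q$ and stores each block together with its
empirical risk minimizer. The predictor is the first stored hypothesis, or
a default if there is none. The unlearner discards the blocks that meet
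$U$ and renumbers the rest. The size bound is immediate.

The discarded items have total weight at most
$(8K/\beta)mn_0/n\le\eps/3$, and the other weights do not change.
Lemma~\ref{lem:thin} gives $(\eps,0)$-unlearning. When $|S|=n$,
\eqref{eq:length} gives $\Pr[|T|<K]\le\beta/4$. Two blocks overlap with
probability at most $K^2n_0^2/n\le\beta/4$, and some stored hypothesis is
inaccurate with probability at most $\beta/4$. Otherwise there are $m+1$
disjoint blocks with accurate hypotheses, and every request spares one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moderate}]
Let $d=D-1$ and $r=\lfloor md/(20n)\rfloor\le d$. Taking $C_1$ large makes
$r$ and $D$ as large as needed. Draw $y\in\{0,1\}^d$ uniformly, and draw
$\nu$ independently from Lemma~\ref{lem:lock}. Index coordinates by
$1,\dots,D$. Let $\cD$ give mass $1/4$ to each of $(\pm\nu,1)$ and mass
$1/(2d)$ to each $(e_c,y_c)$ with $c\in[d]$. Apply
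Lemma~\ref{lem:lock}(a) with $u_c=2C_DQ(2y_c-1)$. It shows that $\cD$ is
realizable by $\cH_{D,b}$ for some $Q$ with $\log Q=b-O(D\log D)$. Let
$S\sim\cD^n$, and let $V$ consist of $y$ and the pattern of $S$.

For $J\in[d]^r$, let $U_J$ contain all examples whose input is $e_c$ for
some entry $c$ of $J$. Whenever $|U_J|\le m$, run the unlearner once on
$U_J$ and put its weight vector $w^J$ in the list $O$. Write
$E(w)=\{c\in[d]:h_w(e_c)\ne y_c\}$. Call $J$ \emph{good} if $|U_J|\le m$,
the error of $w^J$ is at most $1/16$, and at least $r/4$ entries of $J$
lie in $E(w^J)$.

Let $J$ be uniform. The first condition fails with probability at most
$1/20$, because $\E|U_J|\le rn/d$. The second fails with probability at
most $1/20$ by accuracy. For the third, note that the retrained predictor
is independent of the labels $y_c$ with $c$ in $J$. The fraction of
entries of $J$ on which it errs has mean $1/2$ and variance at most
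$(1/r+1/d)/4\le1/(2r)$. By Chebyshev's inequality, this fraction is below
$1/4$ with probability at most $8/r$. By \eqref{eq:weak} and Jensen's
inequality, the third condition fails with probability at most
$e^\eps(8/r)^\gamma+1/20\le1/10$.

So $J$ is good with probability at least $4/5$. By Markov's inequality,
with probability at least $1/2$ over $(\nu,V,M,O)$, at least half of all
$J$ are good. Fix such an outcome. Let $F$ be the span of the vectors
$w^J$ with $J$ good, and let $k=\dim F$. For good $J$, accuracy gives
$w^J\in\nu^\perp$ and $|E(w^J)|\le d/8$. The family $\{E(w):w\in F\}$ has
VC dimension at most $k$. The VC inequality
\citep[Chapter~8]{vershynin2018} therefore gives
\[
 \frac1{16}\le\E_J\sup_{w\in F}
 \Big|\frac1r\sum_{j=1}^r\one\{J_j\in E(w)\}-\frac{|E(w)|}d\Big|
 \le O\Big(\sqrt{\frac{k+1}r}\Big).
\]
Thus $k=\Omega(r)$. Apply Lemma~\ref{lem:lock}(b) with $p=1/2$ and
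$\ell=d^r$. For $C_0$ large, $D\log Q-\log(C_D\ell)\ge Db/2$, so
$I(M;S)=\Omega(rDb)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:small}}\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:vcone}]
\emph{The tree.} Fix $f\in\cH$, and let
$\cH_x=\{h\in\cH:h(x)\ne f(x)\}$. Any two of these sets are nested or
disjoint, since otherwise the two points would be shattered. The distinct
nonempty sets $\cH_x$, together with the root $\cH$, thus form a tree under
inclusion with fewer than $2|\cH|$ nodes. A node $v$ defines the predictor
$g_v(x)=f(x)\oplus\one\{v\subseteq\cH_x\}$.

At each internal node, call one child with a largest subtree \emph{heavy}
and the others \emph{light}. The \emph{light depth} of $v$ is the number
of steps to a light child on the path from the root to $v$. It is at most
$\log(2|\cH|)$. Number the nodes in preorder, always visiting the heavy
child last.

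\medskip\noindent\emph{The scheme.} The items are the examples $(x,y)$
with $y\ne f(x)$ and $\cH_x\ne\emptyset$. The node of such an item is
$\cH_x$. Order the items by decreasing depth, breaking ties by position.
Draw $T$ from the rank sampler with $r=0$, $a=\eps/4$, and
$\zeta=\beta/4$. Store the position and light depth of each entry, and the
sum $\Sigma$ of their preorder numbers. This gives the stated size.

If $T$ is empty, the model predicts with the root. Otherwise let $u$ be
the node numbered $\lfloor\Sigma/|T|\rfloor$. The model predicts with
$g_v$, where $v$ is the deepest ancestor of $u$, possibly $u$ itself, whose
light depth is at most the smallest stored light depth.

The unlearner removes the entries at deleted positions, subtracts their
preorder numbers from $\Sigma$, and renumbers the other positions. The
result is exactly the model that the learner would build on $S\setminus U$
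from the surviving subsequence. Lemma~\ref{lem:rank}(a) gives
$(\eps,0)$-unlearning on all datasets.

\medskip\noindent\emph{Accuracy.} Suppose $h\in\cH$ labels the data. The
nodes of all items contain $h$, so they lie on one path from the root.
Consider a nonempty subsequence of $T$, with shallowest node $v_1$ and
deepest node $v_2$. The number of $u$ lies between those of $v_1$ and
$v_2$, so $u$ is in the subtree of $v_1$. The smallest stored light depth
is that of $v_1$. Hence $v$ is the deepest ancestor of $u$ on the heavy
path that descends from $v_1$. Heavy children are visited last, so this
projection onto the heavy path is monotone in preorder. Thus $v$ lies
between $v_1$ and the projection of $v_2$. In particular,
$v_2\subseteq v\subseteq v_1$ and $h\in v$.

For a node $v\ni h$, the predictor $g_v$ errs exactly on
$\{x:h\in\cH_x\subsetneq v\}$. Suppose there are at least $L$ items. By
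Lemma~\ref{lem:rank}(b), with probability at least $1-\beta/2$ the
sequence $T$ has more than $m$ distinct entries, all of rank at most
$\rho$. Every request then leaves a nonempty subsequence, and its predictor
makes at most $\rho$ mistakes on $S$. If there are fewer than $L\le\rho$
items, this mistake bound always holds.

The error sets of the nodes $v\ni h$ are nested. Consider the smallest one
of mass greater than $\theta$, if there is one. For $n\ge2\rho/\theta$, a
Chernoff bound shows that it contains more than $\rho$ sample points,
except with probability $e^{-\rho/4}\le\beta/2$. This proves accuracy,
since $\rho=O(mK\log(K/\beta)/\eps)$.

For thresholds, take $f\equiv0$. The tree is a path, each $g_v$ is a
threshold, and all light depths are zero and need not be stored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
We first treat medians. Put $a=\eps/7$ and $\zeta=\delta/15$, and take
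$K$, $L$, and $\rho$ from Lemma~\ref{lem:rank}. Set
\begin{gather*}
 B=(3n+1)^K,\qquad \lambda=KB/a,\qquad
 G=\lceil2KB+\lambda\ln(2/\zeta)\rceil,\\
 \tau=m+\lceil(m/a)\ln(9nG/\zeta)\rceil,\qquad \Delta=\rho+2\tau .
\end{gather*}
None of these depends on $N$, and $\Delta$ has the stated order. Prepend
$n$ copies of $1$ and $n$ copies of $N$ to $S$. These are never deleted,
and all counts below refer to the padded dataset. Let
$x_{(1)}\le x_{(2)}\le\cdots$ be its entries, with ties broken by
position, and let $r=n+\lceil|S|/2\rceil$. The ranks $r\pm\Delta$ exist.
Call $h\in[N]$ \emph{accurate} if
\begin{equation}\label{eq:rankacc}
 \#\{x\le h\}\ge r-\Delta\qquad\text{and}\qquad\#\{x<h\}\le r+\Delta .
\end{equation}
An accurate $h$ is a $\Delta$-median of $S$.

We first describe an ideal scheme, whose prediction may be any integer or
a failure symbol.

\medskip\noindent\emph{The private step.} For $h\in[N]$, define
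\[
 s(h)=\min\big\{\#\{|x-h|\le G\},\ \ \#\{x\le h\}-r+\Delta,\ \
 r+\Delta-\#\{x<h\}\big\},
\]
and let $s(\bot)=\tau$. Draw $g$ from $\{h:s(h)\ge1\}\cup\{\bot\}$ with
probability proportional to $e^{as(g)/m}$. If $g\ne\bot$, the model is
$(g,0)$, and the unlearner never changes it.

A request changes every score by at most $m$. At most $9nG$ points have
positive score. A point that is a candidate for only one of $S$ and
$S\setminus U$ has score at most $m$ there. Such points therefore carry at
most $\zeta$ times the weight of $\bot$. The weights of common candidates
change by a factor of at most $e^a$, so the normalizing constants differ
by a factor of at most $e^a+\zeta$. Hence the laws $P_1,P_2$ of $g$ on the
two datasets satisfy, in either order,
\begin{equation}\label{eq:gate}
 P_1(E)\le e^a(e^a+\zeta)P_2(E)+\zeta\le e^{2a}P_2(E)+3\zeta .
\end{equation}

\medskip\noindent\emph{The averaging step.} Fix an injection
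$\operatorname{tag}$ from sequences of at most $K$ positions in $[3n]$
into $\{0,\dots,B-1\}$. For a nonempty sequence $T$ and an integer $Y$,
let
\[
 \Enc(T,Y)=B\Big\lfloor\frac{Y}{|T|B}\Big\rfloor+\operatorname{tag}(T).
\]
For empty $T$, let $\Enc(T,Y)$ be the failure symbol, which the unlearner
leaves unchanged. Write $\Sigma(T)$ for the sum of the values at the
positions in $T$. Independently of $g$ and of each other, draw $T$ from the
rank sampler with target $r$, and draw $Z\in\Z$ with probability
proportional to $e^{-|Z|/\lambda}$. If $g=\bot$, the model is
$(\Enc(T,\Sigma(T)+Z),1)$.

From this model, the unlearner recovers $T$ and the block of $|T|B$
consecutive integers that contains $\Sigma(T)+Z$. It draws $Y$ uniformly
from that block. Let $T'$ be the renumbered subsequence of $T$ that
survives the request. The unlearner subtracts from $Y$ the values of the
deleted entries of $T$, which it reads from the request, to get $Y'$. It
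returns $(\Enc(T',Y'),1)$. On the empty request, this is the original
model.

We have $Y'=\Sigma(T')+\widetilde Z$, where $\widetilde Z=Y-\Sigma(T)$.
Given $T$, the law of $\widetilde Z$ is that of $Z$ averaged over blocks
of length at most $KB=a\lambda$. It is therefore $a$-close to the law of
$Z$. By Lemma~\ref{lem:rank}(a), the law of $(T',\widetilde Z)$ is
$5a$-close to that of the pair drawn when retraining. This pair is
independent of $g$. Together with \eqref{eq:gate}, this shows that the
ideal scheme satisfies $(7a,3\zeta)$-unlearning.

\medskip\noindent\emph{Accuracy.} Any $g\ne\bot$ has positive score and
is accurate. If some $h$ has $s(h)\ge2\tau$, then
$\Pr[g=\bot]\le e^{-a\tau/m}\le\zeta$. Suppose instead that all scores are
below $2\tau$. At $h=x_{(r\pm\rho)}$, the second and third terms of $s(h)$
are at least $2\tau$. So fewer than $2\tau$ entries lie within $G$ of
either point, and
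\begin{equation}\label{eq:room}
 [\,x_{(r-\rho)}-G,\ x_{(r+\rho)}+G\,]\subseteq
 [\,x_{(r-\Delta)},\ x_{(r+\Delta)}\,].
\end{equation}
With probability at least $1-3\zeta$, the sequence $T$ has more than $m$
distinct entries, their ranks are within $\rho$ of $r$, and
$|Z|\le\lambda\ln(2/\zeta)$. In that case $T'$ is nonempty for every
request. For every choice of $Y$,
\[
 \Big|\Enc(T',Y')-\frac{\Sigma(T')}{|T'|}\Big|
 \le B+|\widetilde Z|\le B+KB+|Z|\le G .
\]
By \eqref{eq:room}, the prediction lies in $[N]$ and is accurate. So on
every dataset, with probability at least $1-3\zeta$, the trained model and
all its unlearned versions lie in $[N]\times\{0,1\}$ and are accurate.

\medskip\noindent\emph{The actual scheme.} Replace any output outside
$[N]\times\{0,1\}$ by $(1,0)$, and leave models with an invalid or empty
tag unchanged. This alters the unlearned and retrained laws by at most
$3\zeta$ each in total variation. The scheme therefore satisfies
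$(\eps,\delta)$-unlearning, because $6\zeta+3e^\eps\zeta\le15\zeta$.

\medskip\noindent\emph{Thresholds.} Run the same construction on the
domain $[N+1]$, with the fixed target $r=n+\Delta+1$. Only the padding and
the positive examples are counted and sampled, while positions refer to
the whole padded tuple. The ranks $r\pm\Delta$ exist because $n\ge3\Delta$.
By the first inequality in \eqref{eq:rankacc}, either $h=N+1$ or some
positive example is at most $h$. On realizable data, $h$ thus classifies
every negative example correctly. By the second inequality, at most
$2\Delta+1$ positive examples lie below $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zerobit}]
Fix $z,x\in[N]$ and a position $i$, and write $(i,x)$ for the request that
deletes the value $x$ at position $i$. Consider the dataset with $x$ at
position $i$ and $z$ everywhere else. Its second smallest and second
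largest entries both equal $z$. With probability at least $1/2$, the
trained and unlearned models both equal $z$. Hence
\begin{equation}\label{eq:inert}
 \Pr[\Un(z,(i,x))=z]\ge1/2\qquad\text{for all }z,i,x .
\end{equation}

Take an integer $B>(8ne^\eps)^{1/\gamma}$. Suppose $[N]$ contains the
domain of the code in Lemma~\ref{lem:code} with $t=n$, and let
$S=(x_1,\dots,x_n)$ be its codewords. By accuracy and
Lemma~\ref{lem:code}(a), some $i$ satisfies $\Pr[\Tr(M)=i]\ge3/(4n)$. Now
\eqref{eq:inert}, \eqref{eq:weak}, Jensen's inequality, and
Lemma~\ref{lem:code}(b) give
\[
 \frac3{8n}\le\Pr\big[\Tr(\Un(M,(i,x_i)))=i\big]
 \le e^\eps B^{-\gamma}+\delta<\frac3{8n},
\]
a contradiction.
\end{proof}

\end{document}
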